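# A Dimension-Free Information Criterion for Features Learned from Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a network has learned after $t$ forward and backward passes through $n$ examples, when its weights may far outnumber the examples and its training rule is unknown. The inputs are Gaussian with known covariance, and the log-likelihood of a label is Lipschitz in the input. Progress is measured by the generalization error, in log loss, of the best predictor based on the first-layer features that training has visited. We give a penalized training error that lies between this error and the best error in a chosen class of readouts, up to a remainder that does not depend on the input dimension. For a fixed class, the remainder is $O(\sqrt{t/n})$ if the labels depend on a bounded number of input directions, and $O(t^{3/2}n^{-1/4})$ without that restriction.

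For linear targets with Gaussian noise there is an exact version, in which the effective size of the machine is a log-determinant. In that model the rate $\sqrt{t/n}$ is optimal among criteria that are not told the training rule, and no such criterion can always estimate the error of the current weights themselves.

## 1 INTRODUCTION

An information criterion turns a training error into an estimate of a generalization error. Akaike's criterion [1] does so for a small machine trained to convergence. Wang, Venkatesh and Judd [17] extended it to every epoch of gradient descent on a linear machine, charging the machine only for the capacity it has used so far. Their expansion holds the number of weights fixed, and they close by asking about finitely many iterations on a machine that is large relative to its sample.

Much has since been proved for particular algorithms when the dimension is proportional to the sample size. Patil, Wu and Tibshirani [14] justify leave-one-out validation along least-squares gradient descent. Bellec and Tan [4, 15] and Han and Xu [12] correct the training error by means of the derivatives of the update rule. Han and Imaizumi [11] treat gradient descent on networks of finite width with single-index labels. Lovig [13] modifies the updates so that the training error tracks the test error. These results estimate the error of the current iterate, and they rely on knowing the update rule and on its regularity.

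Is there a law that links training to generalization for every learning process? We show that for Gaussian inputs there is. It concerns the best predictor that can be built on the visited features. The update rule may be discontinuous, randomized, tuned on the sample, or informed about the target, and the input dimension is arbitrary. The criterion uses no derivatives, no retraining and no validation set.

The idea is as follows. Reusing the sample displaces each new feature vector along earlier backpropagated error vectors. Such a displacement can lower the training error greatly. But it is triangular in time, so it preserves volume, and it cannot shorten a joint description of the features and the labels. The length of that description is our criterion.

Section 2 describes the model. Section 3 states and proves the main theorems. Section 4 interprets the penalty as an effective size and gives the exact linear law. Section 5 treats selection and proves the two impossibility statements.

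## 2 THE LEARNING MACHINE

Let $\mu$ be a probability measure on the label space. A *link* on $\mathbb R^m$ is a family of probability densities $q(y|z)$ with respect to $\mu$, indexed by $z\in\mathbb R^m$. Fix $\Lambda\ge1$. We call $q$ *regular* if, for every $y$,

$$\ln q(y|\cdot)\ \text{ is $\Lambda$-Lipschitz},\qquad e^{-\Lambda}\le \mathbf E\,q(y|g)\le e^{\Lambda},$$

where $g$ is standard Gaussian. The letters $C,c$ denote positive constants depending only on $\Lambda$. A prime denotes transposition, $\|\cdot\|$ is the operator norm, and $P_L$ is the orthogonal projection on $L$. A matrix with orthonormal columns is identified with its column space when convenient.

**A1.** The examples $(x_i,y_i)$, $1\le i\le n$, are i.i.d., and $x\sim N(0,\Phi)$ on $\mathbb R^d$ with $\Phi$ known and nonsingular. We use coordinates in which $\Phi=I$, and write $X$ for the matrix with rows $x_i'$.

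**A2.** The law of $y$ given $x$ is a regular link $p$ on $\mathbb R^d$.

**A3.** The learner knows the label vector $\mathbf y$ and an independent random seed. It has access to $X$ through $t\le n$ passes. In a *forward pass* it chooses $w\in\mathbb R^d$ and receives $Xw$. In a *backward pass* it chooses $u\in\mathbb R^n$ and receives $X'u$. Each query is an arbitrary measurable function of the *record*, that is, of everything seen so far.

Assumption A2 covers labels drawn from the softmax output of any Lipschitz network, provided the class frequencies are bounded below. We say that $p$ has *rank* $r$ if it depends on $x$ only through $\Theta'x$ for some $d\times r$ matrix $\Theta$ with orthonormal columns.

Assumption A3 is the first-order model of [7] with all regularity removed. It covers backpropagation, with any loss and optimizer, in a network that reads its input through $m$ linear first-layer neurons. One training step then costs $m$ passes of each kind.

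The order of the two kinds of pass is fixed in advance, with $T\ge1$ forward and $J=t-T$ backward passes. A query in the span of earlier queries of its kind returns nothing new, and we agree that it is replaced by one outside that span. Gram–Schmidt orthonormalization of the queries gives $V=[v_1,\dots,v_T]$ and $U=[u_1,\dots,u_J]$. Write $j\prec k$ if backward pass $j$ precedes forward pass $k$, and put

$$U(k)=\operatorname{span}\{u_j:j\prec k\},\qquad V(j)=\operatorname{span}\{v_k:j\not\prec k\},\qquad \nu=\sum_{k=1}^T\big(n-\dim U(k)\big).$$

For a matrix $S$ with orthonormal columns let $p_S(y|z)=\mathbf E\,p(y|Sz+P_S^\perp g)$. This is the density of $y$ given $S'x=z$. Our performance measure is

$$\mathcal E_t=\inf_h\mathbf E\big[-\ln h(y|V'x)\big]=\mathbf E\big[-\ln p_V(y|V'x)\big],\tag{1}$$

where $h$ ranges over all links and the expectation is over a fresh example, with $V$ held fixed. No network evaluated during the run has generalization error below $\mathcal E_t$.

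Fix a finite family $\mathcal Q$ of regular links on $\mathbb R^\rho$. A *readout* is a link $h(y|\omega)=q(y|A'\omega)$ with $q\in\mathcal Q$, $A\in\mathbb R^{T\times\rho}$ and $\|A\|\le1$. Let $\mathcal E_t^{\mathcal Q}$ be the infimum in (1) over readouts only.

We use five standard facts.

**F1 (conditioning [5, 3]).** Let a standard Gaussian vector be projected successively on mutually orthogonal subspaces, each chosen from the earlier projections and independent data. Given everything observed, its projection on the unexplored orthogonal complement is standard Gaussian there.

**F2 (concentration [16]).** If $\varphi$ is $K$-Lipschitz, then $\ln\mathbf Ee^{\lambda(\varphi(g)-\mathbf E\varphi(g))}\le\lambda^2K^2/2$. A standard Gaussian $a\times b$ matrix has expected norm at most $\sqrt a+\sqrt b$. If $a\ge b$, its singular values are within $\sqrt b+\sqrt{2\tau}$ of $\sqrt a$ with probability at least $1-2e^{-\tau}$.

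**F3 (shift).** For every vector $a$, $\ln\mathbf Ee^{\Psi(g)}\ge\mathbf E\Psi(g+a)-|a|^2/2$. This follows from a change of variables and Jensen's inequality.

**F4 (Talagrand; [16], Sections 8.5–8.6).** Suppose a process on a Euclidean set $\mathcal T$ satisfies $\|Y_M-Y_N\|_{\psi_2}\le K|M-N|$. With probability at least $1-2e^{-\tau}$, its oscillation is at most $CK(w(\mathcal T)+\sqrt\tau\operatorname{diam}\mathcal T)$, where $w$ is the Gaussian width.

**F5 (Gross [9]).** A law with density $f$ relative to the standard Gaussian has relative entropy at most $\frac12\mathbf E_f|\nabla\ln f|^2$.

By F2 and Jensen's inequality, a regular link on $\mathbb R^m$ satisfies

$$\mathbf E\,q(y|g)^2\le e^{2\Lambda+2\Lambda^2},\qquad |\ln q(y|z)|\le C(\sqrt m+|z|).\tag{2}$$

It is immediate from the definition that each $p_S$ is regular.

## 3 GENERALIZATION DYNAMICS FROM THE TRAINING SAMPLE

### 3.1 MAIN THEOREMS

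The training features form the $n\times T$ matrix $XV$. Let $\mathcal A$ be the set of $n\times T$ matrices $\Omega$ whose $k$th column differs from $Xv_k$ by a vector in $U(k)$, for every $k$. If $\Omega$ has rows $\omega_i'$, write $\mathcal L(h,\Omega)=-\sum_i\ln h(y_i|\omega_i)$. The criterion is

$$\mathrm{IC}_t=\frac1n\min_{h,\ \Omega\in\mathcal A}\Big\{\mathcal L(h,\Omega)+\tfrac12\big(\|\Omega\|_F^2-\nu\big)\Big\},\tag{3}$$

where $h$ ranges over readouts. It is computed from the record alone.

**Theorem 3.1** *Assume A1–A3, and let $p$ have rank $r\ge1$. For $\tau\ge1$ put $\kappa=\rho+\min(r,t)$ and $D=t+r+\ln|\mathcal Q|+\tau$, and suppose $\kappa^2D\le n$. Then, with probability at least $1-Ce^{-\tau}$,*

$$\mathcal E_t-C\varepsilon\ \le\ \mathrm{IC}_t\ \le\ \mathcal E_t^{\mathcal Q}+C\varepsilon,\tag{4}$$

*where $\varepsilon=\kappa\sqrt{D/n}+\sqrt{t\tau/n}$.*

At the price of a slower rate, the rank assumption can be dropped.

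**Theorem 3.2** *Assume A1–A3 and $\rho\le t$. For $0<\delta<1$ put*

$$\varepsilon=\Big(\frac{t^3}{\delta\sqrt n}+\frac{t^2\ln|\mathcal Q|}{n}\Big)^{1/2}.$$

*If $\varepsilon\le c$, then (4) holds with probability at least $1-\delta$.*

Neither bound involves $d$, and neither requires the readouts to contain the true link. When the readout class is rich, the two sides of (4) meet.

**Corollary 3.3** *Let the label set be finite and $\Lambda$ fixed. Suppose either that the rank $r$ is fixed and $t=o(n)$, or that the rank is unrestricted and $t$ is fixed. Then there are families $\mathcal Q_n$ for which $\mathrm{IC}_t-\mathcal E_t\to0$ in probability, uniformly over all dimensions, links and learners satisfying A1–A3.*

*Proof.* Take $\rho=r$ in the first case and $\rho=t$ in the second. Choose a subspace $S\subset V$ of dimension $\min(\rho,T)$, containing $P_V\Theta$ in the first case. Then $p_S(y|S'x)=p_V(y|V'x)$.

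By (2) and the Arzelà–Ascoli theorem, the logarithms of the regular links on $\mathbb R^m$ are totally bounded in $L^2(\mu\times N(0,I))$. Let $\mathcal Q$ be the union over $m\le\rho$ of $\eta$-nets of these links, regarded as links on $\mathbb R^\rho$. The Cauchy–Schwarz inequality and (2) give $\mathcal E_t^{\mathcal Q}\le\mathcal E_t+C\eta$. Now let $\eta$ and the failure probability tend to zero slowly enough. □

### 3.2 REMOVING THE EFFECT OF DATA REUSE

In this subsection and the next we work under the hypotheses of Theorem 3.1. We may assume $d\ge r+T$, by appending independent input coordinates that the labels and the learner ignore.

Put $W_0=\Theta$. When $v_k$ is chosen, pick, as a function of the record and $\Theta$, a unit vector $e_k\perp W_{k-1}$ such that $v_k\in W_k:=W_{k-1}\oplus\mathbb Re_k$. Let $W=W_T$, and let $W(j)$ be the member of this sequence that is current at backward pass $j$. Define a matrix $X^\circ$ that vanishes on $W^\perp$ by

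$$X^\circ\Theta=X\Theta,\qquad X^\circ e_k=P_{U(k)}^\perp Xe_k.\tag{5}$$

Then $X-X^\circ$ maps $W_k$ into $U(k)$, so $\Omega^\circ:=X^\circ V$ belongs to $\mathcal A$. This matrix is not observable, but it behaves like the features of a test sample.

**Lemma 3.4** *With probability at least $1-Ce^{-\tau}$, we have $\big|\|\Omega^\circ\|_F^2-\nu\big|\le Cn\varepsilon$, and*

$$\big|\mathcal L(h,\Omega^\circ)-n\,\mathbf E[-\ln h(y|V'x)]\big|\le Cn\varepsilon$$

*for every readout $h$ and for $h=p_V$.*

*Proof.* Given $(X\Theta,\mathbf y)$, the matrix $XP_\Theta^\perp$ is standard Gaussian on $\mathbb R^n\otimes\Theta^\perp$. Reveal $X\Theta$ at the start. Then reveal the projection of $X$ on

$$U(k)^\perp\otimes e_k\ \text{ at forward pass }k,\qquad u_j\otimes W(j)^\perp\ \text{ at backward pass }j.\tag{6}$$

These subspaces are mutually orthogonal. By induction, this *enlarged record* determines $Xe_k$ and $X'u_j$ at the corresponding passes, and hence determines the learner's record. By F1, $X^\circ e_k$ is conditionally standard Gaussian on $U(k)^\perp$.

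Let $\Gamma$ be an independent $J\times T$ matrix whose entries are independent $N(0,1)$ for $j\prec k$ and zero otherwise. Put

$$\tilde X\Theta=X\Theta,\qquad \tilde Xe_k=X^\circ e_k+\sum_j\Gamma_{jk}u_j.$$

Each $\tilde Xe_k$ is conditionally $N(0,I_n)$. Identify $W$ with $\mathbb R^{r+T}$ through the basis $(\Theta,e_1,\dots,e_T)$. In these coordinates $\tilde X$ is a standard Gaussian matrix, and the pairs $(\tilde x_i,y_i)$ are i.i.d. with the law of a fresh example restricted to $W$.

The matrix $\Gamma$ is a conditional expectation of a full Gaussian matrix, so $\mathbf E\|\Gamma\|\le2\sqrt t$. Hence F2 gives, with probability at least $1-Ce^{-\tau}$,

$$\|\tilde X-X^\circ\|=\|\Gamma\|\le C\sqrt D,\qquad \|X^{\circ\prime}X^\circ-nI_W\|\le C\sqrt{nD}.\tag{7}$$

*The norm.* Let $E=[e_1,\dots,e_T]$. The variable $\|X^\circ E\|_F^2$ is $\chi^2_\nu$, so it is within $C\sqrt{nt\tau}$ of $\nu$ with probability at least $1-2e^{-\tau}$. Both $V$ and $E$ have dimension $T$ and codimension $r$ in $W$. Thus $P_V-P_E$ has trace zero and nuclear norm at most $2\min(r,T)$. By (7),

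$$\big|\|X^\circ V\|_F^2-\|X^\circ E\|_F^2\big|=\big|\operatorname{tr}[(X^{\circ\prime}X^\circ-nI_W)(P_V-P_E)]\big|\le C\kappa\sqrt{nD}.$$

*The losses.* Consider two deterministic classes of functions of $(x,y)$, with $x\in\mathbb R^{r+T}$:

$$f_M=\ln q(y|M'x),\qquad f_M=\ln\mathbf E_g\,p_\Theta\big(y\,|\,M'x+(\Theta-M)'g\big).$$

In both, $\|M\|\le1$. In the first, $q\in\mathcal Q$ and $M$ has $\rho$ columns; the choice $M=VA$ gives the readouts. In the second, $M$ has $r$ columns and nuclear norm at most $\min(r,T)$; the choice $M=P_V\Theta$ gives $\ln p_V$. Each index set is convex, has Gaussian width at most $2\kappa\sqrt{r+T}$, and has Frobenius diameter at most $2\sqrt\kappa$.

In both classes,

$$|f_M-f_N|\le\Lambda|(M-N)'x|+C\|M-N\|_F.$$

For the second class, differentiate along the segment from $N$ to $M$ and apply the Cauchy–Schwarz inequality. The ratio $(\mathbf E_gp_\Theta^2)^{1/2}/\mathbf E_gp_\Theta$ that appears is at most $e^{4\Lambda^2}$ by F2.

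The centered sums $\sum_i(f_M(\tilde x_i,y_i)-\mathbf Ef_M)$ therefore have increments of $\psi_2$-norm at most $C\sqrt n\|M-N\|_F$. At $M=0$ the summands are bounded by $C\sqrt\kappa$, and Hoeffding's inequality applies. By F4 and a union bound over $\mathcal Q$, all these sums are at most $C\kappa\sqrt{nD}$ in absolute value, with probability at least $1-Ce^{-\tau}$.

Finally, replacing $\tilde X$ by $X^\circ$ changes a sum by at most $\Lambda\sqrt n\,\|\Gamma\|\,\|M\|_F\le C\sqrt{\kappa nD}$. □

Taking $\Omega=\Omega^\circ$ in (3) proves the upper bound in Theorem 3.1.

### 3.3 NO DISPLACEMENT SHORTENS THE DESCRIPTION

It remains to show that the minimization in (3) cannot do appreciably better than $(p_V,\Omega^\circ)$. We use Markov's inequality for a likelihood ratio, known in coding as the no-hypercompression inequality [10]. The difficulty is that backward passes also carry information about the target. The identity (8) below accounts for it exactly.

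**Lemma 3.5** *With probability at least $1-Ce^{-\tau}$, every readout $h$ and every $\Omega\in\mathcal A$ satisfy*

$$\mathcal L(h,\Omega)+\tfrac12\|\Omega\|_F^2\ \ge\ \mathcal L(p_V,\Omega^\circ)+\tfrac12\|\Omega^\circ\|_F^2-Cn\varepsilon.$$

*Proof.* Let $\Xi$ have columns $P_{U(k)}^\perp Xv_k$. The members of $\mathcal A$ are the matrices $\Omega=\Xi+UB$ with $B_{jk}=0$ unless $j\prec k$. They satisfy $\|\Omega\|_F^2=\|\Xi\|_F^2+\|B\|_F^2$. Write $\Omega^\circ=\Xi+UB^\circ$.

*Step 1: an identity.* Let $S=W\ominus V$ and $S_j=W(j)\ominus V(j)$. These spaces have dimension $r$. Put

$$b_j=P_{S_j}X'u_j,\qquad |b|^2=\sum_j|b_j|^2,\qquad \gamma^\circ=P_UX^\circ P_S.$$

By (5), $u_j'X^\circ$ agrees with $u_j'X$ on $W(j)$, and it vanishes on $e_k$ when $j\prec k$. So the projection of $X^{\circ\prime}u_j$ on $W\ominus V(j)$ is $b_j$. The space $W\ominus V(j)$ is also the orthogonal sum of $S$ and the lines spanned by $v_k$ with $j\prec k$. Applying Pythagoras' theorem and summing over $j$ gives

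$$|b|^2=\|B^\circ\|_F^2+\|\gamma^\circ\|_F^2.\tag{8}$$

*Step 2: the likelihood of the record.* Let $\mathbf P$ be the true law, and let $\mathbf P_0$ be the law under which the labels are i.i.d. from $\mu$ and independent of $X$. For a matrix $Y$ with rows $Y_i$, put $F(Y)=\sum_i\ln p(y_i|Y_i)$. This function is $\Lambda\sqrt n$-Lipschitz in Frobenius norm and depends on $Y$ only through $Y\Theta$. By F1, the likelihood ratio of the record is

$$L=\mathbf E_0[e^{F(X)}\mid\text{record}]=\mathbf E_G\exp F\big(XP_V+P_UXP_S+P_U^\perp GP_S\big),$$

where $G$ is an independent standard Gaussian matrix.

The matrix $X-X^\circ$ maps $W$ into $U$ and annihilates $\Theta$. We may therefore replace $X$ by $X^\circ$ on the right. So $\ln L=\Psi(\gamma^\circ)$, where

$$\Psi(\gamma)=\ln\mathbf E_G\exp F\big(X^\circ P_V+\gamma+P_U^\perp GP_S\big),\qquad\gamma\in U\otimes S.$$

If $\gamma$ is standard Gaussian on this $rJ$-dimensional space, then $\ln\mathbf Ee^{\Psi(\gamma)}=-\mathcal L(p_V,\Omega^\circ)$. Since $\Psi$ is $\Lambda\sqrt n$-Lipschitz, F3 yields

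$$\ln L\le-\mathcal L(p_V,\Omega^\circ)+\tfrac12\|\gamma^\circ\|_F^2+\Lambda\sqrt{nrt}.\tag{9}$$

*Step 3: a competing likelihood.* Put $s=rt/n$. We have $s\le1$, because $rt\le\kappa D$. With $\Gamma$ as in Lemma 3.4, define for each readout $h$

$$R_h=\mathbf E_\Gamma\big[e^{-\mathcal L(h,\Xi+U\Gamma)}\big]\; s^{rJ/2}\,e^{(1-s)|b|^2/2}.$$

This is a function of the record, since $\Theta$ is deterministic. Under $\mathbf P_0$, F1 shows that the columns of $\Xi+U\Gamma$ are standard Gaussian, that each $|b_j|^2$ is $\chi^2_r$, and that all of these are independent of one another and of $\mathbf y$. Hence $\mathbf E_0R_h=1$, and so $\mathbf E[R_h/L]=1$ under $\mathbf P$.

Restrict $A$ to a $\sqrt{t/n}$-net of the operator-norm ball. Its log-cardinality can be taken to be at most $\rho t\ln(3\sqrt{n/t})\le3\rho\sqrt{nt}$. By Markov's inequality and a union bound, with probability at least $1-e^{-\tau}$, every readout in the net satisfies

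$$\ln R_h\le\ln L+\tau+\ln|\mathcal Q|+3\rho\sqrt{nt}.\tag{10}$$

We also need the bounds

$$|b|^2\le Cn,\qquad\|\Xi\|\le C\sqrt n.\tag{11}$$

For large $C$, F2 shows that (11) fails with $\mathbf P_0$-probability at most $e^{-(2+2\Lambda+2\Lambda^2)n}$. By (2) and the Cauchy–Schwarz inequality, it fails with $\mathbf P$-probability at most $e^{-n}\le e^{-\tau}$.

*Step 4: comparison.* Suppose (10) and (11) hold. Apply F3 to $\Gamma$ with shift $B$. Using $\mathbf E\|\Gamma A\|_F^2\le\rho t$ and $rt\ln(1/s)+s|b|^2\le C\sqrt{nrt}$, we obtain

$$\ln R_h\ge-\mathcal L(h,\Xi+UB)-\tfrac12\|B\|_F^2+\tfrac12|b|^2-Cn\varepsilon.$$

Together with (8), (9) and (10), this shows that every readout in the net satisfies

$$\mathcal L(h,\Xi+UB)+\tfrac12\|B\|_F^2\ge\mathcal L(p_V,\Omega^\circ)+\tfrac12\|B^\circ\|_F^2-Cn\varepsilon.$$

For a general readout it suffices to consider $\|B\|_F\le2\Lambda\sqrt n$, because a larger $B$ makes the left side larger than it is at $B=0$. Then $\|\Xi+UB\|\le C\sqrt n$, and moving $A$ to the net changes the loss by at most $C\sqrt{\rho nt}$. Adding $\frac12\|\Xi\|_F^2$ to both sides completes the proof. □

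Lemmas 3.4 and 3.5 together give the lower bound in Theorem 3.1. □

### 3.4 LABELS OF ARBITRARY RANK

To prove Theorem 3.2 we show that a short run gains little information about the difference between $p$ and a link of rank about $\sqrt n$. Choosing a subspace by gradient covariance and bounding the error by F5 is the method of Zahm et al. [19]. Here we apply it to an adaptive sequence of passes.

Let $r=\lceil\sqrt n\rceil$, and append irrelevant coordinates if needed so that $d\ge r+T$. Put $a_i=\nabla_x\ln p(y_i|x_i)$, which exists almost surely and has norm at most $\Lambda$. Let $\Theta$ consist of the top $r$ eigenvectors of $H=\mathbf E\,a_1a_1'$. Then $\|P_\Theta^\perp HP_\Theta^\perp\|\le\Lambda^2/r$. The matrix $\nabla F(X)$ has rows $a_i'$, so

$$\mathbf E\|\nabla F(X)P_\Theta^\perp\|^2\le\frac{n\Lambda^2}r+\mathbf E\Big\|\sum_i(a_ia_i'-H)\Big\|_F\le2\Lambda^2\sqrt n.\tag{12}$$

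Let $\mathbf P^*$ be the law obtained by replacing $p(y|x)$ with $p_\Theta(y|\Theta'x)$. The pair $(X\Theta,\mathbf y)$ has the same law under $\mathbf P$ and $\mathbf P^*$.

Consider one pass of the enlarged record (6), revealing the projection of $X$ on a subspace $N$. Under $\mathbf P^*$ this projection is conditionally standard Gaussian. Under $\mathbf P$, its conditional density relative to that Gaussian is proportional to the Gaussian average of $e^F$ over the coordinates that remain unexplored. The gradient of the log-density is therefore a conditional expectation of $P_N\nabla F(X)$.

For both kinds of subspace in (6), $\|P_N\nabla F(X)\|_F\le\|\nabla F(X)P_\Theta^\perp\|$. By F5, Jensen's inequality, (12) and the chain rule,

$$\mathrm{KL}(\mathbf P_{\rm record}\,\|\,\mathbf P^*_{\rm record})\le\Lambda^2t\sqrt n.$$

Apply Theorem 3.1 under $\mathbf P^*$ with $\tau=C_1t\sqrt n/\delta$. Here $\kappa\le2t$, so its hypothesis holds when $\varepsilon\le c$, and its remainder is at most $C\varepsilon$. Let $\mathcal B$ be the event that its conclusion fails, with the population errors computed under $\mathbf P^*$. This event depends only on the record. By the data-processing inequality,

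$$\mathbf P(\mathcal B)\le\frac{\Lambda^2t\sqrt n+\ln2}{\ln(1/\mathbf P^*(\mathcal B))}\le\delta$$

if $C_1$ is large enough.

It remains to compare population errors. Fix any $V$, and apply F5 to the projection of one example on $(\Theta+V)\ominus\Theta$, given $(\Theta'x,y)$. This shows that the two laws of $(V'x,y)$ have relative entropy at most $t\Lambda^2/(2r)$.

By (2), the log loss of any readout, and of the optimal link under either law, has $\psi_2$-norm at most $C\sqrt t$. The variational formula for relative entropy [8] then bounds the difference of its two expectations by $C\sqrt t\sqrt{t/r}\le C\varepsilon$. Thus $\mathcal E_t$ and $\mathcal E_t^{\mathcal Q}$ each change by at most $C\varepsilon$. This proves Theorem 3.2. □

## 4 THE EFFECTIVE SIZE OF A LEARNING PROCESS

Define the *effective size* of the run as the excess energy of the visited features on the training set:

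$$d(t)=\|XV\|_F^2-\nu.$$

Taking $\Omega=XV$ in (3) gives a bound of the familiar form, training error plus size over sample size.

**Corollary 4.1** *On the event (4), every readout $h$ satisfies*

$$\mathcal E_t\le\frac1n\mathcal L(h,XV)+\frac{d(t)}{2n}+C\varepsilon.$$

If the directions are fixed in advance and there are no backward passes, then $\mathbf E\,d(t)=0$. If the labels are $\pm1$ and independent of the inputs, and the learner visits the single direction $X'\mathbf y$, then $\|Xv_1\|^2$ is $\chi^2_{d+n-1}$ and $\mathbf E\,d(t)=d$. So one gradient step on noise already uses all $d$ weights. The corollary is uninformative in that case when $d\gg n$. The minimization over $\mathcal A$ is what makes (3) accurate in every dimension.

For a linear target the relation is exact. Replace A2 by

$$y=\theta'x+\sigma\xi,\qquad\xi\sim N(0,1)\text{ independent of }x,\qquad\sigma>0.\tag{13}$$

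Let $s_k^2$ be the least mean-square generalization error over weights in $\operatorname{span}(v_1,\dots,v_k)$, with $s_0^2=\sigma^2+|\theta|^2$. Put

$$N_k=U(k)+\operatorname{span}(\mathbf y,Xv_1,\dots,Xv_{k-1}),\qquad \ell_k=|P_{N_k}^\perp Xv_k|,\qquad m_k=n-\dim N_k,$$

and let $\ell_0=|\mathbf y|$, $m_0=n$.

**Theorem 4.2** *Assume A1, A3, (13) and $t\le n-3$. Then*

$$\prod_{k=0}^T\ell_k^2=s_T^2\prod_{k=0}^T\zeta_k,\tag{14}$$

*where each $\zeta_k$ is, conditionally on the past, chi-squared with $m_k$ degrees of freedom. Writing $\lambda(m)=\mathbf E\ln\chi_m^2$, the statistic $\sum_k(\ln\ell_k^2-\lambda(m_k))$ estimates $\ln s_T^2$ with mean error zero and mean-square error at most $2(T+1)/(n-t-2)$.*

*Suppose also that every backward query lies in the span of $\mathbf y$ and the earlier forward responses, as it does for full-batch gradients of the squared error. Let $\hat s_T^2$ be the least mean-square training error over $V$, and let $\hat\Phi=X'X/n$. Then*

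$$\ln s_T^2=\ln\hat s_T^2+\ln\det(V'\hat\Phi V)-\sum_{k=0}^T\ln\frac{\zeta_k}n,\tag{15}$$

*with independent $\zeta_k\sim\chi^2_{n-k}$.*

*Proof.* Append the standardized noise vector to $X$ to obtain a standard Gaussian $n\times(d+1)$ matrix $Z$. Then $\mathbf y=Z\beta$ with $\beta=(\theta,\sigma)$. Orthonormalize $\beta,v_1,\dots,v_T$ in $\mathbb R^{d+1}$ to get $e_0,\dots,e_T$.

The parallelepiped spanned by $\beta,v_1,\dots,v_k$ has volume $s_k$, so $v_k'e_k=s_k/s_{k-1}$. Since $Ze_0,\dots,Ze_{k-1}$ lie in $N_k$,

$$\ell_k=\frac{s_k}{s_{k-1}}\,|P_{N_k}^\perp Ze_k|,\qquad\ell_0=s_0|Ze_0|.$$

Enlarge the record to reveal $Ze_k$ and $Z'u_j$ at the corresponding passes. By F1, $P_{U(k)}^\perp Ze_k$ is conditionally standard Gaussian on $U(k)^\perp$, which contains $N_k^\perp$. This gives (14) with $\zeta_k=|P_{N_k}^\perp Ze_k|^2$ and $\zeta_0=|Ze_0|^2$.

The estimation error is a sum of martingale differences. The bound follows from $\operatorname{Var}\ln\chi^2_m\le2/(m-2)$ and $m_k\ge n-t$.

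Under the additional hypothesis, $m_k=n-k$, and $\prod_k\ell_k^2$ is the Gram determinant of $[\mathbf y,XV]$. This determinant equals $n\hat s_T^2\det(V'X'XV)$, which gives (15). □

For a subspace fixed in advance, (15) is the classical decomposition of Wilks [18] and Bartlett [2]. That Wishart structure survives adaptive queries is known from work on query complexity [6]. The new point is statistical: (15) gives exact confidence intervals for $s_T^2$, whatever $d$, $\theta$, $\sigma$ and the learner may be. In it, $n\ln\det(V'\hat\Phi V)$ plays the part of the effective size.

## 5 NETWORK SELECTION AND ITS LIMITS

Suppose $K$ networks, of possibly different sizes and with different training rules, are each run for $t$ passes on the same sample. Index the network and the time by $\alpha$, and let $\operatorname{cost}(\alpha)$ be any price assigned to size and training time.

**Corollary 5.1** *Assume the hypotheses of Theorem 3.1 with $\tau$ replaced by $\tau+\ln(Kt)$, and define $\varepsilon$ accordingly. Let $\hat\alpha$ minimize $\mathrm{IC}_\alpha+\operatorname{cost}(\alpha)$. With probability at least $1-Ce^{-\tau}$,*

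$$\mathcal E_{\hat\alpha}+\operatorname{cost}(\hat\alpha)\le\min_\alpha\{\mathcal E_\alpha^{\mathcal Q}+\operatorname{cost}(\alpha)\}+C\varepsilon.$$

*Proof.* Apply (4) to each $\alpha$ and take a union bound. □

On the same event, a run that is stopped as soon as its criterion falls below a target level has $\mathcal E_\alpha$ below that level plus $C\varepsilon$.

Could a criterion of this generality track the error of the current weights, or converge faster? In the linear model both answers are negative. Call a criterion *blind* if it is a function of the entire sample and of all queries and responses, but is not given the learner's program.

**Theorem 5.2** *Let $1\le T\le n/4$, and let $d$ be sufficiently large in terms of $n$. In model (13) with $\sigma=1$, the following hold.*

1. *For every blind criterion there are a target with $|\theta|\le2$ and a learner with two passes such that, with probability at least $1/3$, the criterion misses the error $1+|w_1-\theta|^2$ of the learner's weight vector by at least $1$.*

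2. *For every blind criterion there are a target with $|\theta|\le2$ and a learner with $T$ passes of each kind such that, with probability at least $1/3$, the criterion misses $\ln s_T^2$ by at least $\frac1{20}\sqrt{T/n}$.*

*Proof.* Draw $\theta_0,\dots,\theta_T$ independently from $N(0,I/d)$. For $Ta^2\le1$ put

$$\theta=a\sum_{k=1}^T\theta_k+\sqrt{1-Ta^2}\,\theta_0.$$

The learner has $\theta_1,\dots,\theta_T$ built in and starts with $z_0=\mathbf y$. At step $k$ it queries $X'z_{k-1}$, lets $w_k$ be the projection of $\theta_k$ orthogonal to $X'z_0,\dots,X'z_{k-1}$, and queries $z_k=Xw_k$. Let $\mathbf Q_a$ be the law of $(X,\mathbf y,w_1,\dots,w_T)$, which is all that a blind criterion sees.

Put $K=XX'/d$, $Z_k=[z_0,\dots,z_{k-1}]$ and $K_k=KZ_k(Z_k'KZ_k)^{-1}Z_k'K$. Under $a=0$ and given $X$, we have $\mathbf y\sim N(0,I+K)$, and successively $z_k\sim N(0,K-K_k)$. Given the observations, the vectors $X(\theta_k-w_k)$ are then independent with laws $N(0,K_k)$. Averaging the likelihood of $\mathbf y$ over them gives

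$$\frac{d\mathbf Q_a}{d\mathbf Q_0}=\frac{\phi\big(\mathbf y;\ a\sum_{k\ge1}z_k,\ I+(1-Ta^2)K+a^2\sum_kK_k\big)}{\phi(\mathbf y;\ 0,\ I+K)},$$

where $\phi(\cdot\,;m,\Sigma)$ is the $N(m,\Sigma)$ density.

Under $\mathbf Q_0$ these ratios can be written as functions of $K$ and independent standard Gaussian vectors, almost surely continuous at $K=I$. They have mean one, and $K\to I$ as $d\to\infty$. By Scheffé's lemma, the total variation distances between the laws $\mathbf Q_a$ converge to those of the experiment with $K=I$.

In that experiment the vectors $\omega_k=X\theta_k$ are independent $N(0,I_n)$, and $\mathbf y\sim N(0,2I)$. Given $\mathbf y,\omega_1,\dots,\omega_{k-1}$, the vector $\omega_k$ is Gaussian with mean in $\operatorname{span}(z_0,\dots,z_{k-1})$ and covariance $(1-\eta_k)I$, where

$$\eta_k=\frac{a^2}{2-(k-1)a^2}\le\min(a^2,\tfrac12).$$

So $z_k$ is conditionally a centered Gaussian with variance $1-\eta_k$ on the orthogonal complement of that span. The limiting law therefore depends only on $a^2$. Its relative entropy with respect to the law at $a=0$ is at most $nTa^4/2$.

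As $d\to\infty$, the $\theta_k$ become orthonormal in probability. Also $|\theta_k-w_k|\to0$, because the projection of $\theta_k$ on the row space of $X$ has squared norm $\chi_n^2/d$.

For part 1 take $T=1$ and $a=\pm1$. The total variation distance tends to zero, while the error of $w_1$ tends to $1$ in one case and to $5$ in the other.

For part 2 compare $a=0$ with $a^2=1/(4\sqrt{nT})$. By Pinsker's inequality the limiting distance is at most $1/8$. Since $s_T^2\to2-Ta^2$, the two limits of $\ln s_T^2$ differ by at least $\frac18\sqrt{T/n}$.

In both parts, the probability of the stated error, averaged over the two values of $a$ and over the $\theta_k$, is at least $7/16-o(1)$. As $|\theta|\to1$ in probability, some fixed target and learner have the required properties. □

REMARK: Akaike's correction has two equal parts. One leads from the training error to the error of the best weights in the model, and the other leads from there to the error of the fitted weights. Theorem 4.2 extends the first part to every learning process, with the visited span as the model. Theorem 5.2 shows that the second part needs further knowledge, such as the derivatives of the update rule used in [4, 11, 12].

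## 6 CONCLUDING REMARKS

For Gaussian inputs, the training record of any learner built from forward and backward passes certifies how informative its features are on new data, in every input dimension. The quantity that survives reuse of the sample is the joint description length of features and labels. This gives a quantitative form, for nonlinear machines of arbitrary input dimension, to the suggestion in [17] that a machine should be charged only for the capacity it uses.

The results have definite limits. The covariance must be known. The cost $t$ counts each first-layer neuron at each step, and the upper layers of a readout are paid for through $\ln|\mathcal Q|$. The criterion certifies that a good predictor exists on the visited features but does not identify it. The minimization in (3) does not involve $d$, but it is generally nonconvex, and we make no claim about its running time.

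Two questions remain open: whether Theorem 3.2 holds at the rate of Theorem 3.1, and which non-Gaussian input laws admit a criterion of this kind.
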